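\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}

\title{\bf A Short Proof of the Grid Theorem for Identification\\ with a Known Subset of the Region of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Khosravi and Smith by which a quadratic Lyapunov inequality, imposed on a finite grid and on the Jacobian at the equilibrium, extends to a prescribed subset of the region of attraction. We prove it by pairing the vector field with the inverted point $x/\|x\|^2$. The norm of $x$ then cancels from the error estimate, which becomes linear in the relative distance to the grid. Each of the two cases reduces to one estimate, and the admissible radius is strictly larger than the original one. The Lipschitz and Taylor bounds we use are those of the original proof. They hold with the original constants on convex regions, and an example shows that the theorem can fail without them. A short proof of the accompanying representer theorem is also included.
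\end{abstract}

\section{Introduction}

A model fitted to trajectories of a nonlinear system need not inherit the stability of that system. When a subset of the region of attraction (ROA) is known, one can require the model to satisfy a Lyapunov inequality there. This requirement is a continuum of constraints, and it has to be replaced by finitely many before it can be used in computation.

Extending a Lyapunov inequality from samples to a region by continuity is a well-established idea. In \cite{berkenkamp}, it is combined with Gaussian process models to estimate the ROA. In \cite{bobiti}, multi-resolution sampling verifies the inequality outside a neighborhood of the equilibrium. In \cite{tacchi}, a ROA is certified from a fixed data set and a Lipschitz bound. A trajectory-based test, with a sample count logarithmic in the radius of the excluded neighborhood, is given in \cite{siegelmann}. The closest work is that of Khosravi and Smith \cite{ks}. They cover the region by one ball at the origin and by balls whose radii are proportional to the norms of their centers. Their grid theorem \cite[Theorem 1]{ks} states that one constraint per ball suffices, and it supplies the stability guarantee of their identification method.

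In this paper, we give a shorter proof of that theorem. The proof in \cite{ks}, which is the only earlier one we know, bounds the Lie derivative at $x$ in units of $\|z\|^2$, where $z$ is a nearby grid point. It then converts this bound to units of $\|x\|^2$ and solves a quadratic inequality for the radius. We remove both steps by using inversion in the unit sphere. The division into two cases, the Taylor estimate at the origin and the splitting of a product into three terms are retained from \cite{ks}. The distance formula for inversion is classical \cite[Section 3.1]{beardon}. Dividing a Lie derivative by $\|x\|^2$ is also familiar; see \cite{koochakzadeh} for a recent use. Our contribution is to combine these so that $\|x\|$ cancels exactly. To cover the whole reduction of \cite{ks} to a finite problem, we also prove its representer theorem by the standard projection argument \cite{scholkopf}.

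\section{Notations and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $\mathcal{B}(c,r)$ for the open ball of radius $r$ about $c$. For a square matrix $A$, let $\sym A:=\frac12(A+A^\tr)$. The symbol $\preceq$ is the usual non-strict semidefinite order. All numbered references to \cite{ks}, and all comments on its statements, concern the arXiv version.

The \emph{inverse} of a point $x\neq0$ in the unit sphere is $\hat x:=x/\|x\|^2$. For nonzero $x$ and $z$,
\begin{equation}\label{eq:inv}
\|\hat x\|=\frac1{\|x\|},\qquad \|\hat x-\hat z\|=\frac{\|x-z\|}{\|x\|\,\|z\|}.
\end{equation}
Indeed, the square of either side of the second identity is $(\|x\|^2-2x^\tr z+\|z\|^2)/(\|x\|^2\|z\|^2)$.

\section{Problem Statement}

Consider the system $\dot x=f(x)$, where $f$ is a $C^2$ vector field on an open set $\mathcal{U}\subseteq\R^n$ and $f(0)=0$. Let $\Omega\subset\mathcal{U}$ be a compact set containing the origin. In the identification problem, $\Omega$ is the known part of the ROA. For the candidate Lyapunov function $\frac12x^\tr Px$ and a given $\epsilon\in(0,1)$, the required decrease condition is
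\begin{equation}\label{eq:goal}
x^\tr Pf(x)\le-\epsilon\|x\|^2,\qquad\forall x\in\Omega.
\end{equation}

\begin{problem*}
Deduce \eqref{eq:goal} from constraints on $\D f(0)$ and on the values of $f$ at finitely many points.
\end{problem*}

\section{Main Results: Reduction to a Finite Problem}

\subsection{From the Grid to the Whole Region}

We first recall the grids introduced in \cite{ks}.

\begin{definition}
Let $\alpha,\beta>0$. A finite set $\Z\subseteq\Omega\setminus\{0\}$ is an \emph{$(\alpha,\beta)$-grid} if $\Omega$ is covered by $\mathcal{B}(0,\beta)$ together with the balls $\mathcal{B}(z,\alpha\|z\|)$, $z\in\Z$.
\end{definition}

Let $L_1,L_2\ge0$ be constants such that
\begin{equation}\label{eq:reg}
\|f(x)-f(z)\|\le L_1\|x-z\|,\qquad
\|f(x)-\D f(0)x\|\le L_2\|x\|^2,\qquad\forall x,z\in\Omega.
\end{equation}
The proof in \cite{ks} uses these bounds, in its equations (10), (12) and (13), with $L_1$ and $L_2$ equal to
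\begin{equation}\label{eq:sup}
L_{1,f}:=\sup_{x\in\Omega}\|\D f(x)\|,\qquad
L_{2,f}:=\sup_{x\in\Omega}\|\D^2f(x)\|.
\end{equation}
This choice is discussed in Remark~\ref{rem:const}. The last assertion of the next theorem is \cite[Theorem 1]{ks}, with \eqref{eq:reg} made explicit.

\begin{theorem}\label{thm:grid}
Assume \eqref{eq:reg}. Let $\epsilon\in(0,1)$, and let the matrix $P\in\R^{n\times n}$ and the $(\alpha,\beta)$-grid $\Z$ satisfy
\begin{equation}\label{eq:con}
z^\tr Pf(z)\le-\|z\|^2\quad\forall z\in\Z,\qquad\quad \sym\big(P\,\D f(0)\big)\preceq-I.
\end{equation}
Then \eqref{eq:goal} holds whenever
\begin{equation}\label{eq:new}
2\alpha L_1\|P\|\le1-\epsilon,\qquad \beta L_2\|P\|\le1-\epsilon.
\end{equation}
In particular, it holds whenever
\begin{equation}\label{eq:old}
\alpha\le\Big(\frac{1+L_1\|P\|}{\epsilon+L_1\|P\|}\Big)^{1/2}-1,\qquad \beta L_2\|P\|\le1-\epsilon.
\end{equation}
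\end{theorem}

\begin{proof}
Put $g:=Pf$ and $L:=L_1\|P\|$, so that $g$ is $L$-Lipschitz on $\Omega$ and $g(0)=0$. We have to show that $\hat x^\tr g(x)\le-\epsilon$ for every nonzero $x\in\Omega$. In both cases we apply the Cauchy--Schwarz inequality with \eqref{eq:inv}, \eqref{eq:reg} and \eqref{eq:con}.

\smallskip\noindent
\underline{Case I:} If $\|x\|<\beta$, then
\[
\hat x^\tr g(x)=\hat x^\tr P\,\D f(0)x+\hat x^\tr P\big(f(x)-\D f(0)x\big)\le-1+\beta L_2\|P\|\le-\epsilon.
\]
\underline{Case II:} If $\|x-z\|<\alpha\|z\|$ for some $z\in\Z$, then
\begin{align*}
\hat x^\tr g(x)&=\hat z^\tr g(z)+\hat z^\tr\big(g(x)-g(z)\big)+(\hat x-\hat z)^\tr g(x)\\
&\le-1+\frac{L\|x-z\|}{\|z\|}+\frac{\|x-z\|}{\|x\|\,\|z\|}\,L\|x\|\ \le\ -1+2\alpha L\ \le\ -\epsilon.
\end{align*}
Finally, \eqref{eq:old} gives $2\alpha<(1+\alpha)^2-1\le(1-\epsilon)/(\epsilon+L)$, and so it implies \eqref{eq:new}.
\end{proof}

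\begin{remark}
Since $\|x\|$ cancels in Case II, it is never compared with $\|z\|$. This is what removes the chain of inequalities (11), (14), (15) and (16) of \cite{ks}. The last line of our proof serves only to recover the original, smaller radius.
\end{remark}

\begin{remark}\label{rem:const}
If $\Omega$ is convex, the mean value inequality and Taylor's formula along segments give \eqref{eq:reg} with $L_1=L_{1,f}$ and $L_2=\frac12L_{2,f}$, hence also with the constants \eqref{eq:sup}. The theorem in \cite{ks} is stated with \eqref{eq:sup} and without convexity. In that generality \eqref{eq:reg} can fail, and so can the conclusion, as shown in Section~\ref{sec:ex}. Our proof uses the first bound in \eqref{eq:reg} only for the pairs $(x,z)$ and $(x,0)$ of Case II, and the second only in Case I, exactly as \cite{ks} does. It therefore applies, for convex or non-convex $\Omega$, whenever the original proof does. If the convex hull of $\Omega$ lies in $\mathcal{U}$, valid constants are always obtained by taking the suprema over that hull.
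\end{remark}

\begin{remark}
Case II establishes the two-point estimate
\[
\hat x^\tr g(x)-\hat z^\tr g(z)\le 2L\,\frac{\|x-z\|}{\|z\|}
\]
for every $L$-Lipschitz map $g$ with $g(0)=0$. The factor $2$ in this estimate is optimal. For $g(x_1,x_2)=(x_2,x_1)$, $z=(1,0)$ and $x=(1,t)$ with $t>0$, the two sides are $2t/(1+t^2)$ and $2t$, and their ratio tends to $1$ as $t\to0$.
\end{remark}

\subsection{From the Hilbert Space to a Finite Expansion}

The constraints \eqref{eq:con} are finite in number, but the unknown is still a function. As in \cite{ks}, fix positive definite matrices $T$, $W$ and $P\succeq I$, and take $g=Tf$ as the unknown. It ranges over a Hilbert space $\Hs$ of $C^1$ vector fields on a set $\mathcal{X}$ whose interior contains $\Omega$. This space has a matrix-valued kernel $K$ that reproduces values and first derivatives. That is, for $x\in\mathcal{X}$, $v\in\R^n$ and $1\le j\le n$, the functions $K_xv:=K(x,\cdot)v$ and $\partial^1_jK_0v$ belong to $\Hs$, and
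\begin{equation}\label{eq:rep}
\langle g,K_xv\rangle_\Hs=v^\tr g(x),\qquad
\langle g,\partial^1_jK_0v\rangle_\Hs=v^\tr\partial_jg(0),\qquad\forall g\in\Hs.
\end{equation}
Here $\partial_j^1$ differentiates the first argument of $K$.

Let $(x_i,y_i)\in\mathcal{X}\times\R^n$, $1\le i\le n_{\rm s}$, be the data. List the grid points as $x_{n_{\rm s}+1},\dots,x_p$ and put $x_0:=0$. For $\lambda>0$, the cost is
\[
J(g):=\sum_{i=1}^{n_{\rm s}}\big\|W^{1/2}\big(y_i-T^{-1}g(x_i)\big)\big\|^2+\lambda\|g\|_\Hs^2 .
\]
Let $\F_P$ be the set of $g\in\Hs$ such that $g(0)=0$ and $f=T^{-1}g$ satisfies \eqref{eq:con}. The following is \cite[Theorem 5]{ks}, with the necessary feasibility condition made explicit.

\begin{theorem}\label{thm:rep}
If $\F_P\ne\emptyset$, then $J$ has exactly one minimizer on $\F_P$, and it lies in
\[
\V:=\Big\{\sum_{i=0}^pK_{x_i}a_i+\sum_{j=1}^n\partial^1_jK_0b_j\ \Big|\ a_i,b_j\in\R^n\Big\}.
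\]
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the finite-dimensional space $\V$. By \eqref{eq:rep}, the functions $g$ and $\Pi g$ have the same values at $x_0,\dots,x_p$ and the same Jacobian at $0$. Hence $\Pi$ maps $\F_P$ into $\F_P\cap\V$, and
\[
J(g)=J(\Pi g)+\lambda\|g-\Pi g\|_\Hs^2 .
\]
The minimizers on $\F_P$ are therefore exactly the minimizers on the non-empty set $\F_P\cap\V$. This set is closed and convex, being defined in $\V$ by linear equations and non-strict linear scalar and matrix inequalities. On $\V$, the cost $J$ is continuous, coercive and strictly convex, so there is exactly one minimizer.
\end{proof}

\begin{remark}
The projection argument is the classical one \cite{scholkopf}; see \cite{zhou} for derivative data and \cite{aubin} for semidefinite constraints. We claim no novelty for it. Projecting before proving existence makes the infinite-dimensional closedness and lower semicontinuity arguments of \cite{ks} unnecessary.
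\end{remark}

\begin{remark}
Suppose, as in \cite{ks}, that the identity map $h$ belongs to $\Hs$. If $M:=\sym(PT^{-1})$ is positive definite, then $-h/\lambda_{\min}(M)\in\F_P$. This covers the choice $T=P$ used in the convex formulation of \cite{ks}. If $K$ is a scalar kernel times $I$, then $\Hs$ contains all linear maps, and $-Th\in\F_P$ for every $T$. Feasibility is asserted without such conditions in \cite[Theorem 4]{ks}, but it can fail. Take $\Hs=\operatorname{span}\{h\}$, whose kernel is $K(x,y)=yx^\tr$, and
\[
P=\begin{bmatrix}5&3\\3&5\end{bmatrix},\qquad
T^{-1}=\begin{bmatrix}1&0\\0&11\end{bmatrix},\qquad
M=\begin{bmatrix}5&18\\18&55\end{bmatrix}.
\]
Since $\det M<0$, no real $c$ satisfies $cM\preceq-I$, and so $\F_P$ is empty.
\end{remark}

\section{Numerical Examples}\label{sec:ex}

We first compare the admissible radii for $\epsilon=\frac12$. When $L_1\|P\|=1$, the largest $\alpha$ allowed by \eqref{eq:old} is about $0.155$, while \eqref{eq:new} allows $0.25$. When $L_1\|P\|=4$, the values are about $0.054$ and $0.0625$. Their ratio tends to $1$ as $L_1\|P\|$ grows.

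Next, we show that \eqref{eq:reg} cannot be replaced by the definitions \eqref{eq:sup} on an arbitrary compact subset of the ROA. Let $n=1$, $c=1.05$ and $\Omega=[-1,1]\cup\{c\}$. Take a smooth function $\chi:\R\to[0,1]$ that is supported in $(1,1.1)$ and equals $1$ near $c$, and set
\[
f(x):=-\big(1-\chi(x)\big)x+\chi(x)\Big(\tfrac12(x-c)^2-\tfrac18\Big).
\]
Then $xf(x)<0$ for all $x\ne0$, so the ROA is $\R$. Moreover, $L_{1,f}=L_{2,f}=1$. With these constants, the values
\[
P=2,\qquad\epsilon=\tfrac12,\qquad\alpha=0.09<\sqrt{6/5}-1,\qquad\beta=\tfrac14
\]
satisfy \eqref{eq:old}. The set $\Z=\{\pm k/100\mid k=25,\dots,100\}$ is an $(\alpha,\beta)$-grid, in which $c$ is covered by the ball about $1$. The constraints \eqref{eq:con} hold because $f(x)=-x$ on $[-1,1]$. Nevertheless,
\[
cPf(c)=-c/4>-c^2/2=-\epsilon c^2,
\]
so \eqref{eq:goal} fails. The suprema over $\Omega$ do not register the variation of $f$ across the gap $(1,c)$.

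\section{Conclusion}

We have proved the grid theorem of Khosravi and Smith from the distance formula for inversion and the Cauchy--Schwarz inequality. The normalized Lie derivative increases by at most $2L_1\|P\|$ times the relative distance from a grid point, and the admissible radius can be read off from this bound. The argument needs only the regularity bounds used in the original proof, and it admits every grid allowed there. One orthogonal projection then completes the reduction of the identification problem to finite dimensions.

\end{document}
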